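# Optimality of the mixture proposal for leave-one-out predictive densities in high-dimensional Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Zanella (2024) estimate the $n$ leave-one-out (LOO) predictive densities of a Bayesian model by sampling from a mixture of the LOO posteriors. Their mixture probabilities are the ones that make the unknown normalizing constants cancel. We ask what this convenient choice costs when all $n$ densities are needed to a fixed relative error, and find that on a polynomial scale it costs nothing. For log-concave models with leverage at most $h<1$ and no gross outliers, the median of $O(\log n)$ mixture estimates needs at most $n^{h+o(1)}$ draws in total. Near a Gaussian regression with leverage $h$, no algorithm has a smaller exponent, while the posterior and the equal-probability mixture both need polynomially more draws. We also determine how hard the mixture is to sample in this regression: its Poincaré constant is $n^{\beta+o(1)}$, with $\beta=(1-\sqrt{1-h})/(1+\sqrt{1-h})$. Despite this slow mixing, Gibbs and random-walk Metropolis samplers retain the exponent $h$, relative to the cost of one posterior draw.

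## 1 Introduction

Let $y_1,\dots,y_n$ be observations that a Bayesian model treats as independent given a parameter $\theta\in\mathbb R^d$. Write $p_0(\theta)=p(\theta|y)$ for the posterior and $p_i(\theta)=p(\theta|y_{-i})$ for the posterior without the $i$-th observation. The LOO predictive densities are
$$
\mu_i=p(y_i|y_{-i})=\int p(y_i|\theta)\,p_i(\theta)\,d\theta ,\qquad i=1,\dots,n .
$$
The sum of their logarithms is the LOO cross-validation score. The individual values are used in stacking (Yao et al., 2018) and in outlier detection (Pettit, 1990), where the smallest ones matter most. We judge an estimate $\hat\mu$ of the whole vector by
$$
\mathrm{err}(\hat\mu)=\max_{1\le i\le n}|\log\hat\mu_i-\log\mu_i| . \tag{1}
$$

Silva and Zanella (2024) estimate every $\mu_i$ by importance sampling from the single density
$$
q(\theta)=\sum_{i=1}^n\pi_i\,p_i(\theta)\;\propto\;p_0(\theta)\sum_{i=1}^n\frac1{p(y_i|\theta)},\qquad \pi_i\propto\frac1{\mu_i}. \tag{2}
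$$
These probabilities $\pi_i$ allow $q$ to be evaluated, up to a constant, without knowing the $\mu_i$. They are very uneven, and Silva and Zanella suggest that other choices might do better. How much is lost by using (2) instead of the best possible sampling scheme?

The answer is governed by the leverage $h$. We show that $n^{h+o(1)}$ draws from (2) make (1) small, provided that they are split into a few runs and a median is taken. This is far fewer than $n$, so most mixture components are never visited. In high-dimensional regression we prove a matching lower bound for every algorithm, including those that adapt their proposals or use derivatives. With $d$ Gaussian covariates, $d/n$ converging in $(0,1)$ and a diffuse prior, the optimal number of draws is thus
$$
n^{\,d/n+o(1)} .
$$
Among the mixtures with probabilities proportional to $\mu_i^{-\gamma}$, $\gamma\ge0$, only the convenient one, $\gamma=1$, attains it.

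Section 2 defines the estimator. Section 3 gives the upper and lower bounds and the Poincaré constant of $q$. Sections 4 and 5 contain extensions and limitations, and the proofs are in the Supplement. We write $\nu(f)$ for the integral of $f$ under $\nu$, and $\preceq$ for the positive semidefinite order.

### 1.1 Monte Carlo methods for LOO predictive densities

Reweighting posterior draws goes back to Gelfand et al. (1992). Peruggia (1997) and Epifani et al. (2008) characterized when the weights have finite variance. Later methods stabilize the weights (Vehtari et al., 2017; Yao and Tikhonov, 2026) or move the draws (Bornn et al., 2010; Paananen et al., 2021).

The closest work is Silva and Zanella (2024). They prove that the mixture estimator has finite asymptotic variance, and study that variance as $d\to\infty$ with $n$ fixed. Their bound on it is at least $1/\pi_i$, hence at least $n$ for some $i$, so it gives no guarantee with fewer than $n$ draws. They leave open both the regime $n,d\to\infty$ and the difficulty of sampling from $q$. Vehtari and Bockting (2026) introduce a balanced version of the mixture and report smaller errors in the total score in most of their experiments. We know of no earlier result identifying the dependence on $n$ of the number of draws needed for (1).

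We use several known ideas. Chatterjee and Diaconis (2018) showed by truncation that the sample size for a single target is set by the typical importance weight, and not by the variance. The median of independent runs is the device of Jerrum et al. (1986). Our interpolating densities are the bridges of Bennett (1976) and Meng and Wong (1996). Analysing a mixture through its components and the differences of their means follows Madras and Randall (2002) and Chafaï and Malrieu (2010); see Qin (2026) for recent decomposition bounds. Rabinovich et al. (2020) study averages that converge before a chain has mixed.

## 2 Computing all the LOO predictive densities

Given $\theta_1,\dots,\theta_S$, the estimator of Silva and Zanella is
$$
\hat\mu_i^{(mix)}=\frac{\sum_{k=1}^S p(y_i|\theta_k)\,w_i(\theta_k)}{\sum_{k=1}^S w_i(\theta_k)},\qquad
w_i(\theta)=\frac{p(y_i|\theta)^{-1}}{\sum_{j=1}^n p(y_j|\theta)^{-1}}=\frac{\pi_ip_i(\theta)}{q(\theta)} . \tag{3}
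$$

### 2.1 Median mixture estimators

We keep the proposal and change only how the draws are combined:

1. Produce $B$ independent runs of length $S$ targeting $q$.
2. Compute (3) from each run.
3. For each $i$, let $\hat\mu_i^{(med)}$ be a median of the $B$ values.

We consider three ways to produce a run.

**(a) Independent draws** from $q$.

**(b) The Gibbs sampler.** Draw $\theta_1\sim p_0$. Given $\theta_k$, choose an index $i$ with probability $w_i(\theta_k)$ and draw $\theta_{k+1}\sim p_i$.

**(c) Metropolis–Hastings.** Draw $\theta_1\sim p_0$ and run the chain with target $q$ and a fixed proposal density $Q$.

**Remark 1 (Required inputs).** Samplers (b) and (c) need no knowledge of the $\mu_i$ or of which observations are influential. Sampler (b) uses one draw from an ordinary LOO posterior per iteration.

**Remark 2 (Relaxation times).** For a reversible kernel $P$ with invariant law $\nu$, the Dirichlet form is $\mathcal E(\phi)=\nu(\phi\,(I-P)\phi)$. The relaxation time is the smallest $\tau$ such that $\mathrm{var}_\nu(\phi)\le\tau\mathcal E(\phi)$ for all $\phi$. We measure the quality of $Q$ on the bridge densities
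$$
b_{i,\lambda}(\theta)\propto\frac{p_0(\theta)}{1+e^{\lambda}p(y_i|\theta)/G},\qquad\lambda\in\mathbb R, \tag{4}
$$
where $G$ is an upper bound on the likelihood terms. They run from $p_0$ to $p_i$ as $\lambda$ goes from $-\infty$ to $\infty$, and they are strongly log-concave under our assumptions. They appear only in the analysis.

## 3 Analysis of the median mixture estimator

### 3.1 A sublinear number of draws

Suppose that $0<p(y_i|\theta)\le G$ for all $i$ and $\theta$, and set $\ell_i(\theta)=\log\{G/p(y_i|\theta)\}\ge0$. We assume that the log-prior and the $\ell_i$ are $C^2$ on $\mathbb R^d$, and that for some $r>0$ and positive definite matrices $A_i$,
$$
-\nabla^2\log p_i\succeq A_i\quad\text{and}\quad 0\preceq\nabla^2\ell_i\preceq rA_i,\qquad i=1,\dots,n. \tag{A1}
$$
We call $h=r/(1+r)$ the *leverage bound*. In Gaussian regression the best value of $h$ is the largest diagonal entry of the Bayesian hat matrix. For a generalized linear model with prior $N(\theta_0,\Sigma)$ and losses whose second derivatives lie in $[0,c]$, one can take $r=c\max_i x_i^T\Sigma x_i$.

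Apart from $r$, the data enter our bound only through
$$
M=\frac1n\sum_{i=1}^n\frac G{\mu_i}\ \ge 1 .
$$

**Theorem 1.** *Assume (A1), $n\ge3$ and $\epsilon\in(0,1/2]$. There is a constant $C$, depending only on $r$, with the following property. Let*
$$
S_*=n^h\exp\Big\{C\sqrt{\log(nM/\epsilon)\,\log(M/\epsilon)}\Big\}.
$$
*For samplers (a) and (b), take $S\ge S_*$. For sampler (c), take $S\ge\tau S_*$, where $\tau\ge1$ bounds the relaxation times of the Metropolis–Hastings chains with proposal $Q$ and targets $b_{i,\lambda}$, for all $i$ and all $\lambda\le C\log(nM/\epsilon)$. Then*
$$
\Pr\big(\mathrm{err}(\hat\mu^{(med)})>\epsilon\big)\le ne^{-B/8}.
$$
*If moreover $\alpha I\preceq-\nabla^2\log p_i\preceq\kappa\alpha I$ for all $i$ and some $\alpha>0$, then a Gaussian random-walk proposal with a suitable step size has $\tau=O(\kappa d\log(nM/\epsilon))$.*

The theorem holds for every dataset. Take $B=\lceil16\log n\rceil$. If $M/\epsilon=n^{o(1)}$, the total cost is $n^{h+o(1)}$ draws, or $\kappa d\,n^{h+o(1)}$ random-walk steps. The factor $\kappa d$ is the usual bound on the relaxation time for a single posterior.

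The condition $M=n^{o(1)}$ excludes gross outliers, and it is mild when the data come from the model. Indeed, $\mu_i$ is then the conditional density of $y_i$ given $y_{-i}$, so $\mathbb E[\mu_i^{-1}1\{y_i\in Y\}]$ is at most the reference measure of the set $Y$. For binary responses this gives $\mathbb E M\le2$ with $G=1$. In the Gaussian model below, $M\le\log n$ with probability tending to one.

### 3.2 High-dimensional regression models

We now show that the exponent $h$ cannot be improved. Take a sequence, indexed by $n$, of models
$$
y|\theta\sim N(X\theta,\sigma^2I_n),\qquad\theta\sim N(\theta_0,\Sigma), \tag{5}
$$
with $y$ generated from (5). Let $x_i^T$ be the rows of $X$. Let $\Omega=\sigma^{-2}X^TX+\Sigma^{-1}$ be the posterior precision and $H=\sigma^{-2}X\Omega^{-1}X^T$ the hat matrix. We assume that, for some $h\in(0,1)$,
$$
\max_{i,j}\big|H_{ij}-h\,1\{i=j\}\big|\to0\qquad\text{as }n\to\infty, \tag{A2}
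$$
and we write $r=h/(1-h)$.

If the rows of $X$ are i.i.d. centred Gaussian vectors, with any covariance, then (A2) holds in probability whenever $\mathrm{tr}(H)/n\to h$ (Section S.2). This allows $d>n$. When $d<n$, $X$ has full rank and the prior is diffuse, $h=\lim d/n$.

The following heuristic explains the exponent. About $n^{1-a^2}$ observations have a standardized LOO residual near $a\sqrt{2\log n}$, for $0<a<1$. Visiting their LOO posteriors one by one costs $n^{1-a^2}$ draws, while reaching them by reweighting the posterior costs about $n^{ra^2}$. The cheaper option is most expensive at $a^2=1-h$, where both cost $n^h$. The mixture offers both options at once. It dominates the posterior up to the factor $M$. Also, since $1/\mu_i$ is proportional to about $n^{a^2}$, it gives roughly the same total probability to every level $a$.

#### 3.2.1 Optimality among all algorithms

The $\mu_i$ of model (5) have a closed form, so a lower bound must leave something unknown. Let $\mathcal U$ be the set of smooth functions $u:\mathbb R^d\to[0,1]$ with
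$$
-(\log n)^{-1/2}\,\Omega\preceq\nabla^2u\preceq(\log n)^{-1/2}\,\Omega ,
$$
and multiply the prior in (5) by $e^{u}$ for an unknown $u\in\mathcal U$. The Hessian of the log-posterior stays within a factor $1\pm o(1)$ of the Gaussian one. The goal is to estimate the LOO densities of the perturbed model. The symbols $p_i$, $q$ and $\mu_i$ continue to refer to $u=0$.

An algorithm knows $y$ and everything in (5). In one *query* it chooses any probability measure $\nu$. It receives a draw $\theta$ from the law proportional to $e^u\nu$, together with the value and all derivatives of $u$ at $\theta$. The choices may be adaptive and randomized, and all other computation is free.

A point mass $\nu$ gives an evaluation of the unnormalized log-posterior and its derivatives. The choices $\nu=p_0$, $p_i$ and $q$ give exact draws from the posterior, LOO posteriors and mixture of the perturbed model. Thus MCMC, sequential Monte Carlo, bridge sampling, moment matching and Laplace approximations are all covered.

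We say that $N$ queries are *insufficient* for a class of algorithms if the following holds for some deterministic $\eta_n\to0$, with probability tending to one over $y$. For every algorithm in the class making at most $N$ queries, there is a $u\in\mathcal U$ under which
$$
\Pr(\mathrm{err}\le1/3)\le1/2+\eta_n .
$$

**Theorem 2.** *Assume (5) and (A2).*

*(i) If $s<h$, then $n^s$ queries are insufficient for the class of all algorithms.*

*(ii) If $s>h$ and $\epsilon>0$, then the following holds with probability tending to one over $y$. With sampler (a) or (b) and at most $n^s$ queries, $\hat\mu^{(med)}$ satisfies $\Pr(\mathrm{err}>\epsilon)\le1/n$ for every $u\in\mathcal U$.*

#### 3.2.2 Other mixture probabilities and the role of the median

For $\gamma\ge0$, let $q_\gamma$ be the mixture of $p_1,\dots,p_n$ with probabilities proportional to $\mu_i^{-\gamma}$. Thus $q_1=q$, and $q_0$ has equal probabilities. The normalizing constants needed to form $q_\gamma$ are supplied free of charge.

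**Theorem 3.** *Assume (5) and (A2). For algorithms that always query $\nu=p_0$, $n^s$ queries are insufficient whenever $s<r$. For algorithms that always query $\nu=q_\gamma$, they are insufficient whenever*
$$
s<s(\gamma):=r\min\Big\{1,\frac{\max(1,\gamma)}{r+\gamma}\Big\}.
$$

We have $s(1)=h$, and $s(\gamma)>h$ for every $\gamma\ne1$. The bounds apply however the draws are processed, so smoothing or truncating the weights cannot remove the gap. For example, when $h=1/2$, posterior draws and equal-probability mixtures need at least $n^{1-o(1)}$ draws, whereas the mixture (2) needs $n^{1/2+o(1)}$.

The median is also needed.

**Proposition 4.** *Assume (5) and (A2), and let $h<s<\min(2h,1)$. If (3) is computed from $S=\lceil n^s\rceil$ independent draws from $q$, then $\mathrm{err}(\hat\mu^{(mix)})\to\infty$ in probability.*

In this range, the same draws give a vanishing error once they are split into $\lceil 16\log n\rceil$ batches. The single average fails because some observation receives one exceptionally large weight, which the median discards.

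### 3.3 Bottlenecks in the mixture

For a positive definite matrix $A$, write $|v|^2_{A^{-1}}=v^TA^{-1}v$. Let $C_A(\nu)$ be the smallest constant such that
$$
\mathrm{var}_\nu(\phi)\le C_A(\nu)\,\nu\big(|\nabla\phi|_{A^{-1}}^2\big)
$$
for all bounded Lipschitz $\phi$. This Poincaré constant is the relaxation time of the Langevin diffusion preconditioned by $A^{-1}$. In model (5), $C_\Omega(p_0)=1$.

**Theorem 5.** *Let $\beta=(1-\sqrt{1-h})/(1+\sqrt{1-h})$.*

*(i) Under (A1), if $0\prec A\preceq A_i$ for all $i$, then*
$$
C_A(q)\le1+2r(1+r)\,M\log(nM)\,n^\beta .
$$

*(ii) Under (5) and (A2), $\log C_\Omega(q)/\log n\to\beta$ in probability.*

The mixture is therefore polynomially harder for Langevin dynamics than the posterior, even when the model is correct. This answers, for these models, the sampling question left open by Silva and Zanella.

Multiplying the number of independent draws by this slowdown would suggest a cost of $n^{h+\beta}$ for a local sampler. Theorem 1 shows that the factor $n^\beta$ is not paid. Informally, the components behind the narrowest bottlenecks have the largest mixture probabilities, so the chain still reaches them often enough.

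## 4 Extensions

The same runs estimate other LOO quantities, such as probability integral transforms. Given functions $F_i$ with $|F_i|\le1$, estimate $p_i(F_i)$ by replacing $p(y_i|\theta_k)$ with $F_i(\theta_k)$ in the numerator of (3), and take medians. Theorem 1 holds unchanged for the largest absolute error. The proof is at the end of Section S.1.

The draws in sampler (b) need not be exact. If each has total variation error at most $\eta$, a coupling shows that the failure probability increases by at most $BS\eta$. Any accurate sampler for strongly log-concave densities can therefore be used at each iteration.

## 5 Discussion

For recovering every LOO predictive density in high-dimensional regression, the mixture probabilities that are easiest to use also have the optimal cost exponent. The only change needed to the method of Silva and Zanella is a median across runs.

The results have four limitations. First, the lower bounds concern the loss (1), and we make no optimality claim for the total score. Second, they concern data generated from the model, and rebalancing may well help when gross outliers make $M$ large. For these two reasons there is no conflict with the experiments of Vehtari and Bockting (2026). Third, the subpolynomial factors may matter at moderate $n$, and we have not studied them numerically. Finally, we bound $\tau$ only for random-walk proposals, so Hamiltonian Monte Carlo run directly on $q$ remains to be analysed.

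## Supplementary material: proofs

Set $m_i=\mu_i/G=p_i(e^{-\ell_i})$ and $W=\sum_{j=1}^ne^{\ell_j}\ge n$. Then
$$
p_i=m_ie^{\ell_i}p_0,\qquad\pi_i=\frac1{nMm_i},\qquad q=\frac{Wp_0}{nM},\qquad w_i=\frac{e^{\ell_i}}W .
$$
In particular,
$$
p_0\le Mq,\qquad e^{\ell_i}p_0\le nMq,\qquad 1/m_i\le nM. \tag{S.1}
$$
For $i=0,\dots,n$, the function $f_i=p_i/q-1$ is bounded and has $q(f_i)=0$. Writing $\bar f=S^{-1}\sum_kf(\theta_k)$, we can restate (3) as
$$
\hat\mu_i^{(mix)}/\mu_i=(1+\bar f_0)/(1+\bar f_i). \tag{S.2}
$$

### S.1 Proof of Theorem 1

We use the Bakry–Émery inequalities (Bakry et al., 2014, Sections 4.8 and 5.7). If $-\nabla^2\log\nu\succeq A\succ0$, then $C_A(\nu)\le1$, and
$$
\nu(fe^f)-\nu(e^f)\log\nu(e^f)\le\tfrac12\,\nu\big(|\nabla f|^2_{A^{-1}}e^f\big) \tag{S.3}
$$
for $C^1$ functions $f$ for which the integrals are finite. The first lemma is a form of Herbst's argument; compare Aida et al. (1994).

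**Lemma S.1.** *Assume (A1), let $-\nabla^2\log\nu\succeq A_i$, and put $K(v)=\log\nu(e^{v\ell_i})$. Then $\mathrm{var}_\nu(\ell_i)\le2r\,\nu(\ell_i)$. Moreover, the function $(1/v-r)K(v)$, given the value $\nu(\ell_i)$ at $v=0$, is nonincreasing on $(-\infty,1/r)$.*

*Proof.* By Taylor's formula,
$$
0\le\ell_i\big(\theta-(rA_i)^{-1}\nabla\ell_i(\theta)\big)\le\ell_i(\theta)-\frac1{2r}|\nabla\ell_i(\theta)|^2_{A_i^{-1}},
$$
so that
$$
|\nabla\ell_i|^2_{A_i^{-1}}\le2r\ell_i. \tag{S.4}
$$
The Poincaré inequality gives the variance bound. For $v<1/r$, the function $e^{v\ell_i}\nu$ has Gaussian tails. Applying (S.3) to $v\ell_i$ gives $vK'-K\le rv^2K'$. Hence the derivative of $(1/v-r)K(v)$, which equals $v^{-2}(vK'-K-rv^2K')$, is nonpositive. The function is continuous at zero. ∎

By convexity of $\ell_i$, the lemma applies to each tempered density
$$
p_{i,t}\propto e^{t\ell_i}p_0\propto e^{-(1-t)\ell_i}p_i,\qquad t\in[0,1].
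$$
The mean $p_{i,t}(\ell_i)$ is continuous and nondecreasing in $t$. Comparing $v=-1$ with $v=0$ for $\nu=p_i$ gives
$$
p_{i,t}(\ell_i)\le p_i(\ell_i)\le(1+r)\log(1/m_i)\le\Lambda:=(1+r)\log(nM). \tag{S.5}
$$

The next lemma constructs a path from $p_0$ almost to $p_i$ that is dominated pointwise by $q$. Let $Z_i(\lambda)=p_0\big(1/(1+e^{\lambda-\ell_i})\big)$ be the normalizing constant in (4). With $g_\lambda=1/(1+e^{\ell_i-\lambda})$, we also have $b_{i,\lambda}=g_\lambda p_i/p_i(g_\lambda)$.

**Lemma S.2.** *Let $\delta\in(0,1)$. There is a number $\Delta$ with*
$$
0\le\Delta\le(2+2r)\big\{\log(1/\delta)+\sqrt{\Lambda\log(1/\delta)}\big\}
$$
*such that, for $\lambda_i^*=p_i(\ell_i)+\Delta$ and $D=2Mn^h\exp(\sqrt{r\Lambda/2}+\Delta)$,*
$$
\int|b_{i,\lambda_i^*}-p_i|\le2\delta, \tag{S.6}
$$
$$
\frac{b_{i,\lambda}}q\le\frac{M\min(1,ne^{-\lambda})}{Z_i(\lambda)}\le D\qquad\text{for all }\lambda\le\lambda_i^*. \tag{S.7}
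$$

*Proof.* Take
$$
v=\min\{1,1/(2r)\}\,\min\{1,\sqrt{\log(1/\delta)/\Lambda}\},\qquad\Delta=v^{-1}\log(1/\delta)+2rv\Lambda .
$$
This $\Delta$ obeys the stated bound. Lemma S.1 and (S.5) give
$$
\log p_i(e^{v\ell_i})\le\frac{v\,p_i(\ell_i)}{1-rv}\le v\,p_i(\ell_i)+2rv^2\Lambda .
$$
We have $b_{i,\lambda}\ge g_\lambda p_i$ and $1-g_\lambda\le\min(1,e^{\ell_i-\lambda})\le e^{v(\ell_i-\lambda)}$. At $\lambda=\lambda_i^*$ this yields
$$
\int|b_{i,\lambda}-p_i|\le2p_i(1-g_\lambda)\le2e^{2rv^2\Lambda-v\Delta}=2\delta .
$$

The first inequality in (S.7) follows from (S.1) and
$$
b_{i,\lambda}\le\min\big(p_0,\;e^{-\lambda}e^{\ell_i}p_0\big)/Z_i(\lambda). \tag{S.8}
$$

For the second, suppose first that $p_0(\ell_i)\le\lambda\le p_i(\ell_i)$. Choose $t$ so that $\nu=p_{i,t}$ has $\nu(\ell_i)=\lambda$, and let $K$ be as in Lemma S.1. Then $p_0=e^{-t\ell_i-K(-t)}\nu$, and the lemma gives
$$
-K(-t)\ge\frac{t\lambda}{1+rt},\qquad\nu\big((\lambda-\ell_i)_+\big)=\tfrac12\nu(|\ell_i-\lambda|)\le\sqrt{r\Lambda/2}.
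$$
By Jensen's inequality under $\nu$,
$$
\begin{aligned}
\log Z_i(\lambda)&\ge-t\lambda-K(-t)-\nu\big(\log(1+e^{\lambda-\ell_i})\big)\\
&\ge-\frac{rt^2}{1+rt}\,\lambda-\log2-\sqrt{r\Lambda/2}.
\end{aligned} \tag{S.9}
$$
Now $rt^2/(1+rt)\le h$ and $\min(1,ne^{-\lambda})\le n^he^{-h\lambda}$. The terms in $\lambda$ cancel, so the middle expression in (S.7) is at most $De^{-\Delta}$.

If $\lambda<p_0(\ell_i)$, use that $Z_i$ is decreasing, together with (S.9) at $t=0$. This gives $M/Z_i(\lambda)\le D$.

If $p_i(\ell_i)<\lambda\le\lambda_i^*$, use that $e^\lambda Z_i(\lambda)$ is increasing. This gives $Z_i(\lambda)\ge e^{-\Delta}Z_i(p_i(\ell_i))$. Since the numerator in (S.7) is nonincreasing in $\lambda$, the first case completes the proof. ∎

From now on, $\mathcal E$ is the Dirichlet form of the chosen sampler. All three samplers are $q$-reversible. Set $\tau=1$ for (a) and (b), and let $R=2+\Lambda+\Delta$.

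**Lemma S.3.** *For sampler (c), suppose that $\tau$ bounds the relaxation times for all $b_{i,\lambda}$ with $\lambda\le\lambda_i^*$. Then, for each sampler, every $i$ and every $\phi$ with $|\phi|\le1$,*
$$
|p_i(\phi)-p_0(\phi)|\le2\delta+R\sqrt{\tau D\,\mathcal E(\phi)} .
$$
*Also, $\mathrm{var}_{b_{i,\lambda}}(\phi)\le\tau D\,\mathcal E(\phi)$ for $\lambda\le\lambda_i^*$.*

*Proof.* For sampler (b), $\mathcal E(\phi)=\sum_j\pi_j\mathrm{var}_{p_j}(\phi)$. For sampler (a), $\mathcal E(\phi)=\mathrm{var}_q(\phi)$, which is at least as large. In both cases,
$$
\sum_{j=1}^np_0\big(e^{\ell_j}(\phi-p_j(\phi))^2\big)\le nM\,\mathcal E(\phi).
$$
Each summand is at least $\mathrm{var}_{p_0}(\phi)$, so $\mathrm{var}_{p_0}(\phi)\le M\mathcal E(\phi)$. By (S.8),
$$
b_{i,\lambda}\big((\phi-p_0(\phi))^2\big)\le\frac{M\mathcal E(\phi)}{Z_i(\lambda)},\qquad
b_{i,\lambda}\big((\phi-p_i(\phi))^2\big)\le\frac{ne^{-\lambda}M\mathcal E(\phi)}{Z_i(\lambda)} .
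$$
Together with (S.7), these give the variance bound.

Now take $\lambda=\min(\lambda_i^*,\log n)$, so that $M/Z_i(\lambda)\le D$. The first inequality gives $|b_{i,\lambda}(\phi)-p_0(\phi)|\le\sqrt{D\mathcal E(\phi)}$. If $\lambda=\log n$, the second gives the same bound for $|b_{i,\lambda}(\phi)-p_i(\phi)|$. Otherwise that difference is at most $2\delta$ by (S.6). This proves the lemma for (a) and (b).

The Metropolis–Hastings chain with target $\nu$ has Dirichlet form
$$
\tfrac12\iint\min\{\nu(\theta)Q(\theta,\theta'),\,\nu(\theta')Q(\theta',\theta)\}\,(\phi(\theta)-\phi(\theta'))^2\,d\theta\,d\theta' .
$$
This is monotone and homogeneous in $\nu$, so $b_{i,\lambda}\le Dq$ gives the variance bound for (c). Moreover,
$$
\frac d{d\lambda}b_{i,\lambda}(\phi)=-\mathrm{cov}_{b_{i,\lambda}}(\phi,g_\lambda),\qquad0\le g_\lambda\le\min(1,e^\lambda).
$$
Applying Cauchy–Schwarz and integrating over $(-\infty,\lambda_i^*]$, we obtain
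$$
|b_{i,\lambda_i^*}(\phi)-p_0(\phi)|\le(1+\lambda_i^*)\sqrt{\tau D\,\mathcal E(\phi)} .
$$
Since $1+\lambda_i^*\le R$, the claim follows from (S.6). ∎

The last lemma converts such bounds into error bounds without using the spectral gap of the chain. It is a finite-sample $L^1$ counterpart of the variational variance bound of Kipnis and Varadhan (1986).

**Lemma S.4.** *For a stationary $q$-reversible chain with kernel $P$ and any bounded $f$,*
$$
\mathbb E|\bar f|\le\sup\{q(f\phi):\ |\phi|\le1,\ \mathcal E(\phi)\le2/S\}.
$$

*Proof.* Let $\zeta=\mathrm{sign}(\bar f)$ and $\phi(\theta)=S^{-1}\sum_k\mathbb E[\zeta\mid\theta_k=\theta]$. Then $|\phi|\le1$, and $q(g\phi)=\mathbb E[\zeta\bar g]$ for every bounded $g$. Taking $g=f$ gives $q(f\phi)=\mathbb E|\bar f|$. Taking $g=(I-P)\phi$ gives $\mathcal E(\phi)^2\le\mathbb E[\bar g^2]$.

Let $\varrho$ be the spectral measure of $P$ associated with $\phi$. Then
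$$
\mathcal E(\phi)=\int(1-x)\,d\varrho(x),\qquad
\mathbb E[\bar g^2]=\int\frac{(1-x)^2}{S^2}\sum_{k,l=1}^Sx^{|k-l|}\,d\varrho(x).
$$
For $x\in[-1,1)$,
$$
\frac{1-x}S\sum_{k,l=1}^Sx^{|k-l|}=1+x-\frac{2x(1-x^S)}{S(1-x)}\le2,
$$
where for $x<0$ we use $1-x^S\le1-x$. Hence $\mathbb E[\bar g^2]\le2\mathcal E(\phi)/S$, and so $\mathcal E(\phi)\le2/S$. ∎

*Proof of Theorem 1.* Take $\delta=\epsilon/(192M)$. By the definitions of $\Lambda$, $\Delta$, $D$ and $R$, and because $\log(M/\epsilon)\ge\log2$, there is a $C=C(r)$ such that
$$
\lambda_i^*\le C\log(nM/\epsilon)\qquad\text{and}\qquad2D\,(96MR/\epsilon)^2\le S_* .
$$
Since $q$ is an average of $p_1,\dots,p_n$, Lemma S.3 gives, for $i=0,\dots,n$ and $|\phi|\le1$,
$$
|q(f_i\phi)|=|p_i(\phi)-q(\phi)|\le4\delta+2R\sqrt{\tau D\,\mathcal E(\phi)} . \tag{S.10}
$$
By (S.1), the law of a run has density at most $M$ with respect to that of a stationary run. Lemma S.4 therefore yields
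$$
\mathbb E|\bar f_i|\le M\big(4\delta+2R\sqrt{2\tau D/S}\big)\le\epsilon/24 .
$$
Fix $i\ge1$. By Markov's inequality, $|\bar f_0|$ and $|\bar f_i|$ are both at most $\epsilon/3$ with probability at least $3/4$. In that case (S.2) gives $|\log(\hat\mu_i^{(mix)}/\mu_i)|\le\epsilon$. By Hoeffding's inequality, the probability that at least half the runs fail is at most $e^{-B/8}$. A union bound over $i$ proves the first assertion.

For the last assertion, note that
$$
-\nabla^2\log b_{i,\lambda}=-\nabla^2\log p_i+(1-g_\lambda)\nabla^2\ell_i+g_\lambda(1-g_\lambda)\nabla\ell_i\nabla\ell_i^T .
$$
By (S.4), $\nabla\ell_i\nabla\ell_i^T\preceq2r\ell_iA_i$. Also $g_\lambda\ell_i\le1+\lambda_+$ and $A_i\preceq\kappa\alpha I$. For all relevant $\lambda$, the matrix above therefore lies between $\alpha I$ and $\alpha'I$, where
$$
\alpha'=\kappa\alpha\{1+3r+2rC\log(nM/\epsilon)\}.
$$
Andrieu et al. (2024, Theorem 1) prove that, for a $C^2$ potential with Hessian between $\alpha I$ and $\alpha'I$, random-walk Metropolis with increments $N(0,(\alpha'd)^{-1}I)$ has relaxation time at most a universal constant times $d\alpha'/\alpha$. ∎

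*Proof of the extension in Section 4.* Let $f=(F_i-p_i(F_i))\,p_i/q$ and $b=b_{i,\lambda_i^*}$. For $|\phi|\le1$, (S.6) and Lemma S.3 give
$$
|q(f\phi)|\le2p_i(|\phi-b(\phi)|)\le8\delta+2\sqrt{\tau D\,\mathcal E(\phi)} .
$$
This is at most twice the bound in (S.10), so $\mathbb E|\bar f|\le\epsilon/12$. With probability at least $3/4$ we have $|\bar f|\le2\epsilon/3$ and $|\bar f_i|\le\epsilon/3$. The error of the run, $\bar f/(1+\bar f_i)$, is then at most $\epsilon$ in absolute value. The median step is unchanged. ∎

### S.2 Residuals in the Gaussian model

Put $\rho=\sqrt{1-h}$, $L=\sqrt{2\log n}$ and $\xi(\theta)=(y-X\theta)/\sigma$. With $G=(2\pi\sigma^2)^{-1/2}$ we have $\ell_i=\xi_i^2/2$. Under $p_0$,
$$
\xi\sim N(\bar\xi,H),\qquad\bar\xi=(I-H)(y-X\theta_0)/\sigma .
$$
The covariance of $y/\sigma$ is $(I-H)^{-1}$, so $\bar\xi\sim N(0,I-H)$ as a function of the data. The standardized residuals $z_i=\bar\xi_i/\sqrt{1-H_{ii}}$ are thus standard normal, and
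$$
1/m_i=p_0(e^{\ell_i})=(1-H_{ii})^{-1/2}e^{z_i^2/2}. \tag{S.11}
$$
Tilting by $e^{\xi_j^2/2}$ shows that under $p_j$, for $j\ge1$,
$$
\xi_i\sim N\Big(\bar\xi_i+\frac{H_{ij}\bar\xi_j}{1-H_{jj}},\ H_{ii}+\frac{H_{ij}^2}{1-H_{jj}}\Big). \tag{S.12}
$$

**Lemma S.5.** *Assume (A2), fix $a\in(0,1)$, and let $I_a=\{i:aL\le z_i\le aL+1\}$. With probability tending to one over $y$, the following hold uniformly over $i\in I_a$ and $j\in\{0,\dots,n\}\setminus\{i\}$, with deterministic bounds on the $o(1)$ terms.*

*(i) $M\le\log n$, $\ |I_a|=n^{1-a^2+o(1)}$, $\ 1/m_i=n^{a^2+o(1)}$ and $\pi_i=n^{a^2-1+o(1)}$.*

*(ii) Under $p_i$, $\xi_i$ is Gaussian with mean $(a/\rho+o(1))L$ and variance $r+o(1)$. Under $p_j$, it is Gaussian with mean $(a\rho+o(1))L$ and variance $h+o(1)$.*

*In particular, for fixed $c>a\rho$,*
$$
\begin{aligned}
p_j(\xi_i\ge cL)&\le n^{-(c-a\rho)^2/h+o(1)},\\
p_i(cL\le\xi_i\le cL+1)&=n^{-(\rho c-a)^2/h+o(1)}.
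\end{aligned} \tag{S.13}
$$

*Proof.* A union bound gives $\Pr(\max_j|z_j|>L)=O(1/L)$. By (S.11),
$$
\mathbb E\big[M\,1\{\max_j|z_j|\le L\}\big]=O(L).
$$
Hence, with probability tending to one, $\max_j|z_j|\le L$ and $M\le\log n$. On this event, all claims except the size of $I_a$ follow from (S.11), (S.12) and (A2).

We have $\mathbb E|I_a|=n^{1-a^2+o(1)}$. The correlation matrix $\Gamma$ of $z$ has operator norm $\|\Gamma\|\le(1-\max_jH_{jj})^{-1}=O(1)$. For each $k\ge1$ we have $\sum_{i,j}(\Gamma_{ij})^k\le n\|\Gamma\|$. This is immediate for $k=1$, and for $k\ge2$ the sum is at most $\mathrm{tr}(\Gamma^2)$. Let $c_k$ be the coefficients of $1_{[aL,aL+1]}$ in the orthonormal Hermite basis. Then
$$
\mathrm{var}|I_a|=\sum_{k\ge1}c_k^2\sum_{i,j}(\Gamma_{ij})^k\le\|\Gamma\|\,\mathbb E|I_a| .
$$
Chebyshev's inequality gives $|I_a|/\mathbb E|I_a|\to1$ in probability. ∎

In the remaining Gaussian proofs we work on the event of Lemma S.5, for at most two values of $a$ at a time. We also use the identity
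$$
(1-a\rho)^2/h=1-a^2+(a-\rho)^2/h. \tag{S.14}
$$

*Verification of (A2) for Gaussian rows.* For every orthogonal $O$, the matrices $OX$ and $X$ have the same law, and hence so do $OHO^T$ and $H$. For a unit vector $v$, the variable $v^THv-\mathrm{tr}(H)/n$ therefore has the law of $U^THU-\mathrm{tr}(H)/n$, with $U$ uniform on the sphere and independent of $H$. The map $U\mapsto U^THU$ is 2-Lipschitz on the sphere and has mean $\mathrm{tr}(H)/n$. Apply concentration on the sphere, with a union bound over the coordinate vectors and their normalized pairwise sums and differences. This gives
$$
\max_{i,j}\big|H_{ij}-1\{i=j\}\,\mathrm{tr}(H)/n\big|=O_P\big(\sqrt{\log n/n}\big).
$$

### S.3 Proofs of Theorems 2 and 3

The LOO densities of the perturbed model are
$$
\mu_i(u)=\mu_i\,p_0(e^u)/p_i(e^u). \tag{S.15}
$$

**Lemma S.6.** *Fix $a\in(0,1)$, $c\in(a\rho,a/\rho)$ and $s_0<(c-a\rho)^2/h$. Let $J\subset I_a$ with $1\le|J|\le n^{s_0}$. For large $n$ there are disjoint sets $T_i\subset\{\xi_i\ge cL\}$ and functions $u_i\in\mathcal U$, for $i\in J$, such that every algorithm satisfies*
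$$
\Pr\nolimits_0(\mathrm{err}\le1/3)+\Pr\nolimits_{u_i}(\mathrm{err}\le1/3)\le1+e\,\mathbb E_0\sum_k\nu_k(T_i). \tag{S.16}
$$
*Here $\nu_k$ is the $k$-th query, and subscripts indicate the true perturbation.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$
t_j=\frac{4(\xi_j/L-c)}{a/\rho-c},\qquad V_i=\sum_{j\in J\setminus\{i\}}\chi(t_j),\qquad u_i=\chi(t_i-2)\,\{1-\chi(V_i)\}.
$$
The closed sets
$$
T_i=\{t_i\ge2,\ t_j\le1\text{ for all }j\in J\setminus\{i\}\}
$$
are disjoint. The function $u_i$ and all its derivatives vanish outside $T_i$.

*Membership in $\mathcal U$.* Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$, as in (S.4). On $\{V_i\le1\}$ this gives $|\nabla_tV_i|^2\le2\|\chi''\|_\infty$. The matrix $\nabla_t^2V_i$ is diagonal with bounded entries, and $u_i$ vanishes on $\{V_i>1\}$. Hence the operator norm of $\nabla_t^2u_i$ is bounded independently of $|J|$. By the chain rule,
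$$
\pm\nabla^2_\theta u_i\preceq O(L^{-2})\,\sigma^{-2}X^TX\preceq O(1/\log n)\,\Omega ,
$$
so $u_i\in\mathcal U$ for large $n$.

*Separation.* Under $p_i$, Lemma S.5 gives $t_i\to4$ in probability. By (S.13) and the bound on $|J|$, with $p_i$-probability tending to one we also have $t_j\le0$ for all $j\in J\setminus\{i\}$. Thus $p_i(u_i=1)\to1$, whereas $p_0(T_i)\to0$. By (S.15), $\log\mu_i(u_i)-\log\mu_i\to-1$, uniformly in $i\in J$. For large $n$, no output has error at most $1/3$ in both models.

*Coupling.* Run the algorithm under $0$ and under $u_i$ with the same internal randomness. As long as the answers agree, both copies choose the same $\nu$. The laws of their next points both dominate the measure $1_{T_i^c}\,\nu/\nu(e^{u_i})$, whose mass is at least
$$
\frac{1-\nu(T_i)}{1+(e-1)\nu(T_i)}\ge1-e\,\nu(T_i).
$$
With at least this probability, the two points can be made equal and outside $T_i$, so that the answers agree again. The outputs therefore differ with probability at most $e\,\mathbb E_0\sum_k\nu_k(T_i)$. This gives (S.16). ∎

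*Proof of Theorem 2.* (i) Choose $a\in(\rho,1)$ with $1-a^2>s$, and take $c=1$ and $J=I_a$. By (S.14), Lemma S.6 applies. Since the $T_i$ are disjoint, some $i\in J$ has
$$
\mathbb E_0\sum_k\nu_k(T_i)\le n^s/|I_a|\to0 .
$$
One of the two probabilities in (S.16) is then at most $1/2+o(1)$.

(ii) We may assume $\epsilon\le1/2$. Fix $h'$ with $h<h'<\min(s,1)$, and let $\Omega'=(1-(\log n)^{-1/2})\Omega$. For large $n$,
$$
\nabla^2\ell_i=\sigma^{-2}x_ix_i^T\preceq H_{ii}\Omega\preceq h'\Omega' .
$$
Every perturbed model therefore satisfies (A1) with $A_i=\Omega'-\sigma^{-2}x_ix_i^T$ and leverage bound $h'$. By (S.15), its value of $M$ is at most $e\log n$. Theorem 1 with $B=\lceil16\log n\rceil$ gives the claim with $n^{h'+o(1)}$ draws, each of which is one query. ∎

*Proof of Theorem 3.* We may assume $s>0$. Choose $a\in(0,1)$ with $s<ra^2$. In the mixture case, require also that $ra^2<s(\gamma)$. As $c\uparrow a/\rho$ we have $(c-a\rho)^2/h\to ra^2$, so we can fix $c\in(a\rho,a/\rho)$ with $(c-a\rho)^2/h>s$.

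Apply Lemma S.6 with $J=\{i\}$ for some $i\in I_a$. By (S.13), $p_j(T_i)=o(n^{-s})$ uniformly over $j\ne i$, including $j=0$. This proves the claim for $\nu=p_0$.

For $\nu=q_\gamma$, it remains to show that component $i$ has probability $o(n^{-s})$. The inequality $ra^2<s(\gamma)$ implies
$$
\max(1,\gamma)-\gamma a^2>ra^2>s .
$$
Choose $a'\in(0,1)$ with $\max(1,\gamma a'^2)-\gamma a^2>s$. All the $m_j$ are at most one and $I_{a'}$ is nonempty, so
$$
\frac{m_i^{-\gamma}}{\sum_jm_j^{-\gamma}}\le n^{\gamma a^2-\max(1,\gamma a'^2)+o(1)}=o(n^{-s}).
$$
Hence $n^sq_\gamma(T_i)\to0$, and (S.16) completes the proof. ∎

### S.4 Proof of Proposition 4

Let $a_0=\sqrt{1-s}<\rho$. We first check that $(\rho-a_0)^2<hs$. Since $s<2h$, we have $s-h<\min(h,s/2)$. If $h\le1/2$, then
$$
(\rho-a_0)^2=\frac{(s-h)^2}{(\rho+a_0)^2}\le2(s-h)^2<hs .
$$
If $h>1/2$, then $(\rho-a_0)^2\le s-h<s/2<hs$. By continuity, we can fix $a\in(0,a_0)$ and $c>1$ with $(\rho c-a)^2/h<s$.

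For $i\in I_a$ and $j\in\{1,\dots,n\}\setminus\{i\}$, set
$$
\tilde\xi_j=\xi_j-(H_{ij}/H_{ii})(\xi_i-\bar\xi_i).
$$
Under $p_0$, the vector $\tilde\xi$ is independent of $\xi_i$. Since $p_i/p_0$ depends only on $\xi_i$, the same is true under $p_i$, and $\tilde\xi$ has the same law under both. Conditional Jensen's inequality gives $p_0(e^{\tilde\xi_j^2/2})\le p_0(e^{\xi_j^2/2})=1/m_j$. By Markov's inequality, independence and (S.13), the event
$$
cL\le\xi_i\le cL+1,\qquad\sum_{j\ne i}e^{\tilde\xi_j^2/2}\le2nM
$$
has $p_i$-probability at least $n^{-(\rho c-a)^2/h+o(1)}$.

On this event, $\tilde\xi_j=O(L)$ and $\xi_j-\tilde\xi_j=o(L)$ uniformly in $j$. Therefore
$$
\sum_{j\ne i}e^{\ell_j}\le n^{1+o(1)}<n^{c^2}\le e^{\ell_i},
$$
so that $w_i>1/2$. The events $\{w_i>1/2\}$ are disjoint, and $\sum_{i\in I_a}\pi_i=n^{o(1)}$. Hence
$$
q\big(w_i>1/2\text{ for some }i\in I_a\big)\ge\sum_{i\in I_a}\pi_i\,p_i(w_i>1/2)\ge n^{-(\rho c-a)^2/h+o(1)} .
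$$
This is much larger than $1/S$. With probability tending to one, some draw thus has $w_i>1/2$ for some $i\in I_a$. For that $i$,
$$
1+\bar f_i\ge\frac1{2S\pi_i}=n^{1-a^2-s+o(1)}\to\infty .
$$
Meanwhile $\mathbb E[\bar f_0^2]\le M/S\to0$ by (S.1). The result follows from (S.2). ∎

### S.5 Proof of Theorem 5

(i) Each $p_{i,t}$ has $C_A(p_{i,t})\le1$. Lemma S.1 and (S.5) give $\mathrm{var}_{p_{i,t}}(\ell_i)\le2r\Lambda$. Therefore
$$
(p_i(\phi)-p_0(\phi))^2=\Big(\int_0^1\mathrm{cov}_{p_{i,t}}(\phi,\ell_i)\,dt\Big)^2\le2r\Lambda\int_0^1p_{i,t}\big(|\nabla\phi|^2_{A^{-1}}\big)\,dt .
$$
Also,
$$
\mathrm{var}_q(\phi)\le\sum_i\pi_i\mathrm{var}_{p_i}(\phi)+\sum_i\pi_i(p_i(\phi)-p_0(\phi))^2 ,
$$
and the first sum is at most $q(|\nabla\phi|^2_{A^{-1}})$. It suffices to prove that $\sum_i\pi_ip_{i,t}\le Mn^\beta q$ for $t\in(0,1)$.

Put $v=1-t$ and $\omega=(1+r)/(1+rv)$, so that $\omega\ge1$ and $v\omega\le1$. Comparing the arguments $-1$ and $-v$ in Lemma S.1 gives $p_i(e^{-v\ell_i})\ge m_i^{v\omega}$. By Hölder's inequality and $W\ge n$,
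$$
\sum_i\frac{\pi_ip_{i,t}}q\le\frac1W\sum_ie^{t\ell_i}m_i^{-v\omega}\le W^{-v}\Big(\sum_im_i^{-\omega}\Big)^v\le n^{-v}(nM)^{v\omega}\le Mn^{v(\omega-1)} .
$$
Finally, with $x=1+rv$,
$$
v(\omega-1)=\frac1r\Big(2+r-x-\frac{1+r}x\Big)\le\frac{(\sqrt{1+r}-1)^2}r=\beta .
$$

(ii) Let $h_n=\max_iH_{ii}$. Assumption (A1) holds with $A_i=\Omega-\sigma^{-2}x_ix_i^T$ and leverage bound $h_n$. Part (i) with $A=(1-h_n)\Omega$, together with $M\le\log n$, gives $C_\Omega(q)\le n^{\beta+o(1)}$.

For the lower bound, fix $a\in(\rho,1)$, choose $i\in I_a$, and let $\phi=\min\{1,(\xi_i-L)_+\}$. By Lemma S.5, $q(\phi=1)\ge(1-o(1))\pi_i$ and $q(\phi=0)\to1$. Hence $\mathrm{var}_q(\phi)\ge(1-o(1))\pi_i$.

Since $|\nabla\xi_i|^2_{\Omega^{-1}}=H_{ii}\le1$, (S.13) and (S.14) give
$$
\begin{aligned}
q\big(|\nabla\phi|^2_{\Omega^{-1}}\big)&\le q(L\le\xi_i\le L+1)\\
&\le\pi_i\,n^{-(a-\rho)^2/h+o(1)}+n^{-(1-a\rho)^2/h+o(1)}\\
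&=\pi_i\,n^{-(a-\rho)^2/h+o(1)} .
\end{aligned}
$$
Thus $C_\Omega(q)\ge n^{(a-\rho)^2/h-o(1)}$. As $a\uparrow1$, the exponent tends to $(1-\rho)^2/h=\beta$. ∎

## References

Aida, S., Masuda, T. and Shigekawa, I. (1994). Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.* 126.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22.

Bornn, L., Doucet, A. and Gottardo, R. (2010). An efficient computational approach for prior sensitivity analysis and cross-validation. *Canad. J. Statist.* 38.

Chafaï, D. and Malrieu, F. (2010). On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 46.

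Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Epifani, I., MacEachern, S. N. and Peruggia, M. (2008). Case-deletion importance sampling estimators: central limit theorems and related results. *Electron. J. Stat.* 2.

Gelfand, A. E., Dey, D. K. and Chang, H. (1992). Model determination using predictive distributions with implementation via sampling-based methods. *Bayesian Statistics 4*.

Jerrum, M. R., Valiant, L. G. and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* 12.

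Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* 6.

Paananen, T., Piironen, J., Bürkner, P.-C. and Vehtari, A. (2021). Implicitly adaptive importance sampling. *Stat. Comput.* 31.

Peruggia, M. (1997). On the variability of case-deletion importance sampling weights in the Bayesian linear model. *J. Amer. Statist. Assoc.* 92.

Pettit, L. I. (1990). The conditional predictive ordinate for the normal distribution. *J. R. Stat. Soc. B* 52.

Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.

Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J. (2020). Function-specific mixing times and concentration away from equilibrium. *Bayesian Anal.* 15.

Silva, L. A. and Zanella, G. (2024). Robust leave-one-out cross-validation for high-dimensional Bayesian models. *J. Amer. Statist. Assoc.* 119. arXiv:2209.09190.

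Vehtari, A. and Bockting, F. (2026). When can we trust Bayesian cross-validation computation? Diagnostics and new methods. arXiv:2611.41286.

Vehtari, A., Gelman, A. and Gabry, J. (2017). Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. *Stat. Comput.* 27.

Yao, Y. and Tikhonov, S. (2026). Post-stratified importance sampling. arXiv:2611.05238.

Yao, Y., Vehtari, A., Simpson, D. and Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. *Bayesian Anal.* 13.
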